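# Convexity of distributionally robust joint chance constrained geometric programs with correlated rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study geometric programs with a distributionally robust joint chance constraint. The mean of each row of coefficients lies in an ellipsoid with a nonnegative center, the covariance of all the coefficients together is bounded by a positive definite matrix, and the support is unrestricted. Liu, Lisser and Chen obtained a convex reformulation for independent rows with nonnegative covariances. We allow correlated rows and require that, in the bounding matrix, every correlation within a row be at least the canonical correlation between that row and the others. Under this condition the log-odds of the worst-case violation probability is convex in the logarithmic variables. The problem is therefore convex at every risk level in (0,1), and values and subgradients are given by semidefinite programs. The condition always holds for monomial rows, and for uncorrelated rows it is the earlier sign condition. A shape optimization problem shows that the threshold cannot be lowered if all risk levels are to be covered.

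**Keywords:** Geometric programming; Joint chance constraints; Distributionally robust optimization; Chebyshev bounds; Canonical correlation

## 1 Introduction

A geometric program minimizes a posynomial subject to posynomial inequalities:

$$
(GP)\qquad \min_{t\in\mathbb R^M_{++}}\ c^0\cdot w^0\quad\text{s.t.}\quad c^k\cdot w^k\le 1,\quad k=1,\dots,K,
$$

where $w^k_i=\prod_{j=1}^M t_j^{a^k_{ij}}$, $i=1,\dots,I_k$. We call $c^k$ the $k$th *row*. We stack the rows $1,\dots,K$ into $c\in\mathbb R^n$ and their weights into $w\in\mathbb R^n$. In the variables $r=\log t$ we have $w=e^{Ar}$ componentwise, where $A$ is the matrix of exponents.

**Example.** Consider a box with height $t_1$, width $t_2$ and depth $t_3$, whose volume is to be maximized (Boyd et al., 2007). Budgets for the walls and the floor give

$$
c_1t_1t_2+c_2t_1t_3\le 1,\qquad c_3t_2t_3\le 1. \tag{1}
$$

If $c_1,c_2,c_3$ are uncertain unit costs, one expects correlation between the two rows as well as within the first.

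When the distributions of $c^0$ and $c$ are only known to lie in uncertainty sets $\mathcal F_0$ and $\mathcal F$, Liu, Lisser and Chen (2019, 2022) consider

$$
(JRGP)\qquad \min_{t\in\mathbb R^M_{++}}\ \sup_{F_0\in\mathcal F_0}\mathbb E_{F_0}[c^0\cdot w^0]\quad\text{s.t.}\quad \inf_{F\in\mathcal F}\mathbb P_F\big(c^k\cdot w^k\le 1,\ k=1,\dots,K\big)\ge 1-\epsilon ,
$$

with $\epsilon\in(0,1)$. We ask whether $(JRGP)$ is convex in $r$ when $\mathcal F$ carries information on the covariances between different rows.

## 2 Literature review

Liu et al. (2016) treated joint geometric chance constraints with independent normal coefficients. The closest work to ours is Liu et al. (2019, 2022), where each row has a moment set of the type introduced by Delage and Ye (2010). For independent rows, Theorem 2 of the 2019 version gives a deterministic equivalent of $(JRGP)$. It is convex after a logarithmic change of variables if the covariances within each row are nonnegative. The 2022 version also treats rows whose dependence is unspecified, with convexity under the same sign condition when $\epsilon\le 1/2$. Valli et al. (2026) restate these two results as their Theorems 2 and 3 and develop neurodynamic solvers for them. Neither model uses a covariance matrix that links the rows.

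For a fixed decision, such a matrix can be handled by multivariate Chebyshev inequalities (Marshall and Olkin, 1960; Bertsimas and Popescu, 2005). Vandenberghe et al. (2007) compute the sharp bound by a semidefinite program. We use their primal and dual programs, and their picture of a discrete worst-case distribution touching an ellipsoid.

Optimizing over the decision is harder. For linear constraints, Zymler et al. (2013) give a worst-case CVaR approximation that becomes essentially exact for optimal scaling parameters, which they tune by sequential convex optimization. Hanasusanto et al. (2017) obtain conic reformulations for right-hand side uncertainty with a conic support and a positively homogeneous dispersion measure. Xie and Ahmed (2018) prove convexity in several cases, including a single row, a single moment constraint and linear moment constraints. Xie et al. (2022) study the optimized Bonferroni approximation, which is exact when only the marginal distributions of the rows are constrained. To our knowledge, none of these results gives convexity of $(JRGP)$ under a joint covariance bound.

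This paper contributes the following results, all for positive definite covariance bounds, nonnegative nominal means and unrestricted support.

- If the correlations within each row dominate its canonical correlation with the other rows, the log-odds of violation is convex in $r$ (Theorem 2). There is no restriction on $\epsilon$, the exponents, or the numbers of rows and terms.
- The result extends to several such groups of rows, either independent or arbitrarily dependent (Theorem 3). With one row per group, this recovers the independent case of Liu et al. and removes the restriction $\epsilon\le1/2$ from their dependent case.
- For every value of the canonical correlation, no smaller threshold guarantees convexity at all risk levels. With correlated rows, positivity of all covariances does not guarantee convexity at any risk level (Theorem 4 and Corollary 1).

## 3 Uncertainty sets with a joint covariance bound

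### 3.1 Deterministic reformulation

**Assumption 1.** The uncertainty set is

$$
\mathcal F=\left\{F\ \middle|\ \begin{array}{l}(\mathbb E_F[c^k]-\mu^k)^\top(\Sigma^{kk})^{-1}(\mathbb E_F[c^k]-\mu^k)\le\kappa_k^2,\quad k=1,\dots,K,\\ \operatorname{Cov}_F[c]\preceq\Sigma\end{array}\right\},
$$

where $\mu^k\ge0$, $\kappa_k\ge0$, and $\Sigma$ is positive definite with diagonal blocks $\Sigma^{kk}$. The set $\mathcal F_0$ has the same form for the single row $c^0$, and its matrix $\Sigma^{00}$ has nonnegative entries.

The parameters of Liu et al. (2019) correspond to $\Sigma^{kk}=\pi_2^k\Gamma^k$ and $\kappa_k^2=\pi_1^k/\pi_2^k$. As in their Theorem 1, the objective equals

$$
f_0(r)=\mu^0\cdot w^0+\kappa_0\sqrt{(w^0)^\top\Sigma^{00}w^0}.
$$

It is convex in $r$ because posynomials are log-convex in $r$. The chance constraint reads $V(w)\le\epsilon$, where

$$
V(w)=\sup_{F\in\mathcal F}\mathbb P_F\big(c^k\cdot w^k>1\text{ for some }k\big),\qquad w\in\mathbb R^n_+ .
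$$

Let $g^k_i$ be the column of $\Sigma^{1/2}$ that corresponds to $c^k_i$. These columns are linearly independent. With $|\cdot|$ the Euclidean norm, put

$$
v_k=\sum_i w_i^kg_i^k,\qquad b_k=1-\mu^k\cdot w^k-\kappa_k|v_k| .
$$

The next theorem is essentially the bound of Vandenberghe et al. (2007). We include a proof for our setting.

**Theorem 1.** *Given Assumption 1, $V$ is continuous on $\mathbb R^n_+$. If some $b_k\le0$, then $V(w)=1$. Otherwise, for any subspace $E$ containing $v_1,\dots,v_K$,*

$$
V(w)=\max\left\{\sum_{k=1}^Kp_k\ \middle|\ Z_k=\begin{pmatrix}X_k&z_k\\ z_k^\top&p_k\end{pmatrix}\succeq0,\ \ v_k\cdot z_k\ge b_kp_k\ \ \forall k,\ \ \sum_{k=1}^KZ_k\preceq I\right\}, \tag{2}
$$

*where the $Z_k$ are symmetric matrices on $E\times\mathbb R$.*

**Proof.** Call a random vector $\xi$ *admissible* if $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq I$. The distributions in $\mathcal F$ are those of $\nu+\Sigma^{1/2}\xi$, with $\xi$ admissible and each $\nu^k$ in its ellipsoid. The maximum of $\nu^k\cdot w^k$ over that ellipsoid is $1-b_k$. For $w^k\neq0$ it is attained at

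$$
\nu_i^k=\mu^k_i+\kappa_k\,g_i^k\cdot v_k/|v_k| . \tag{3}
$$

Hence $V(w)$ is the supremum of $\mathbb P(v_k\cdot\xi>b_k\text{ for some }k)$ over admissible $\xi$. By projection we may take $\xi\in E$.

If $b_k\le0$, then $v_k\ne0$. Along $v_k/|v_k|$, let $\xi$ take the value $\eta>0$ with probability $1/(1+\eta^2)$ and $-1/\eta$ otherwise. Letting $\eta\to0$ gives $V(w)=1$. For any value of $b_k$, the same law with large $\eta$ shows that $V(w)>0$ whenever $w^k\ne0$.

Now let all $b_k>0$. Given $\xi$, split the violation event into disjoint events $B_k\subseteq\{v_k\cdot\xi>b_k\}$. The matrices $Z_k=\mathbb E[1_{B_k}(\xi,1)(\xi,1)^\top]$ are feasible in (2), which proves "$\le$".

Conversely, take a feasible point of (2). Let $S=\{k:p_k>0\}$, $S_0=S\cup\{0\}$, and $d_k=z_k/p_k$ for $k\in S$. Since $Z_k\succeq p_k(d_k,1)(d_k,1)^\top$, the matrix $I-\sum_{k\in S}p_k(d_k,1)(d_k,1)^\top$ is positive semidefinite. Its last column can therefore be written as $p_0(d_0,1)$, and a Schur complement gives

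$$
\sum_{j\in S_0}p_j=1,\quad\sum_{j\in S_0}p_jd_j=0,\quad \sum_{j\in S_0}p_jd_jd_j^\top\preceq I,\quad v_k\cdot d_k\ge b_k\ \ (k\in S). \tag{4}
$$

For $\beta>1$, put mass $p_j/\beta^2$ at $\beta d_j$ and the remaining mass at $0$. This law is admissible and violates some row with probability at least $\beta^{-2}\sum_{k\in S}p_k$. Letting $\beta\downarrow1$ proves "$\ge$".

Finally, $V$ is lower semicontinuous by Fatou's lemma. Where all $b_k>0$, it is upper semicontinuous by (2) with $E=\mathbb R^n$, because the variables range over a compact set and the constraints are jointly closed. At the remaining points $V=1$, so upper semicontinuity is trivial. □

Every system (4) gives a feasible point of (2) through $Z_k=p_k(d_k,1)(d_k,1)^\top$. We use the two descriptions interchangeably.

### 3.2 Convexity in the logarithmic variables

Let $H_k$ be the span of the vectors $g^k_i$, and let $H_{-k}$ be the span of the vectors $g^l_i$ with $l\ne k$. The canonical correlation (Hotelling, 1936) between row $k$ and the other rows is

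$$
\rho_k=\max\{y\cdot z:\ y\in H_k,\ z\in H_{-k},\ |y|\le1,\ |z|\le1\}.
$$

It is the spectral norm of $(\Sigma^{kk})^{-1/2}\Sigma^{k,-k}(\Sigma^{-k,-k})^{-1/2}$, where $-k$ stands for all the other rows. It is $0$ when $K=1$.

**Assumption 2.** For every row $k$ and all $i,i'=1,\dots,I_k$,

$$
\Sigma^{kk}_{ii'}\ \ge\ \rho_k\sqrt{\Sigma^{kk}_{ii}\,\Sigma^{kk}_{i'i'}} .
$$

Equivalently, $g_i^k\cdot g^k_{i'}\ge\rho_k|g_i^k||g^k_{i'}|$. If row $k$ is uncorrelated with the others, this is the sign condition of Liu et al. If $I_k=1$, it holds for every $\Sigma$.

An intermediate example has standardized coefficients $\sqrt\tau\,\zeta_k+\sqrt{1-\tau}\,e^k_i$ with $0\le\tau<1$. Here the factors $\zeta_k$ and noises $e^k_i$ have unit variance, and each noise is uncorrelated with all the factors and other noises. Assumption 2 holds if the multiple correlation of each factor with the other factors is at most $\tau$.

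**Theorem 2.** *Given Assumptions 1 and 2, the function*

$$
\Phi(x)=\log\frac{V(e^x)}{1-V(e^x)}\in(-\infty,+\infty]
$$

*is convex on $\mathbb R^n$. Consequently, for every $\epsilon\in(0,1)$ and all exponents, $(JRGP)$ is equivalent to the convex program*

$$
(JRGP_\Sigma)\qquad\min_{r\in\mathbb R^M}\ f_0(r)\quad\text{s.t.}\quad\Phi(Ar)\le\log\frac{\epsilon}{1-\epsilon}.
$$

The proof deforms a worst-case distribution as $x$ moves along a line. This produces a smooth lower bound that touches $\Phi$ and has nonnegative curvature at the point of contact. Three lemmas are needed to determine the sign of the curvature.

**Lemma 1.** *Given Assumption 1, let $w>0$ and $V(w)<1$. There are a nonempty set $S$ of rows, numbers $p_j>0$ and points $d_j\in E=\operatorname{span}\{v_k:k\in S\}$, $j\in S_0$, that satisfy (4), $p_0=1-V(w)$, and the following.*

*(a) $\sum_jp_jd_jd_j^\top$ is the identity on $E$, $v_k\cdot d_k=b_k$ for $k\in S$, and $d_j\cdot d_l=\delta_{jl}/p_j-1$ for $j,l\in S_0$.*

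*(b) For $k\in S$, let $\alpha_k$ be the coefficient of $v_k$ when $d_k$ is expanded in the basis $(v_l)_{l\in S}$. Then $\alpha_k>0$ and*

$$
2\alpha_kp_k\,v_k\cdot(d_k-d_j)\ge1\qquad\text{for all }j\in S_0\setminus\{k\}. \tag{5}
$$

**Proof.** Take an optimal system (4) and project its points onto $E$. Deleting rows cannot increase $V$, so the projected system is optimal for (2) restricted to the rows in $S$ and the space $E$.

This restricted program is strictly feasible: take each $Z_k$ to be a small multiple of $(d,1)(d,1)^\top+\operatorname{diag}(I,0)$, with $v_k\cdot d>b_k$. By semidefinite duality, there are multipliers $\theta_k\ge0$ and a quadratic $q(\xi)=\xi^\top P\xi+2y\cdot\xi+\gamma$ on $E$ such that

$$
q\ge0,\qquad q(\xi)\ge1+2\theta_k(v_k\cdot\xi-b_k)\ \ (k\in S),\qquad\operatorname{tr}P+\gamma=V(w). \tag{6}
$$

In particular $P\succeq0$. With $C=\sum_jp_jd_jd_j^\top$,

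$$
V(w)=\sum_{k\in S}p_k\le\sum_{j\in S_0}p_jq(d_j)=\operatorname{tr}(PC)+\gamma\le V(w).
$$

Hence $q(d_0)=0$, $q(d_k)=1$, $\theta_k(v_k\cdot d_k-b_k)=0$ and $\operatorname{tr}(P(I-C))=0$.

Since $q\ge0$ vanishes at $d_0$, we have $q(\xi)=(\xi-d_0)^\top P(\xi-d_0)$. Put $e_k=d_k-d_0$. The $k$th inequality in (6) is tight at $d_k$, so $Pe_k=\theta_kv_k$. Then $1=q(d_k)=\theta_kv_k\cdot e_k$, which forces $\theta_k>0$ and $v_k\cdot d_k=b_k$. The range of $P$ thus contains a basis of $E$. Therefore $P\succ0$, $C=I$, and the $e_k$ form a basis of $E$.

The square matrix with columns $\sqrt{p_j}\,(d_j,1)$ has orthonormal rows. Its columns are then orthonormal too, which completes (a).

For (b), let $U_{kl}=e_k^\top Pe_l$ for $k,l\in S$. The matrix $U$ is positive definite with unit diagonal, and

$$
\theta_kv_k\cdot(d_k-d_j)=1-U_{kj}\ \ (j\in S),\qquad\theta_kv_k\cdot(d_k-d_0)=1. \tag{7}
$$

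Write $d_k=\sum_l\alpha_{kl}v_l$. By (a), $\delta_{kj}/p_k=d_k\cdot e_j=\sum_l(\alpha_{kl}/\theta_l)U_{lj}$ for $j\in S$. Hence

$$
\alpha_kp_k=\theta_k(U^{-1})_{kk}>0 .
$$

By the Cauchy–Schwarz inequality, $u_k^2\le(U^{-1})_{kk}\,u^\top Uu$ for all $u\in\mathbb R^S$. Taking $u$ to be the difference of the $k$th and $j$th unit vectors gives $1\le2(U^{-1})_{kk}(1-U_{kj})$. Taking the $k$th unit vector gives $1\le(U^{-1})_{kk}$. Together with (7), these inequalities prove (5). □

**Lemma 2.** *Let $0\le\rho\le1$, and let $g_i$ be linearly independent vectors with $g_i\cdot g_{i'}\ge\rho|g_i||g_{i'}|$. For $w_i>0$ and real $\varphi_i$, put $A_m=\sum_iw_i\varphi_i^mg_i$, $m=0,1,2$. If $A_1\cdot A_0=0$, then*

$$
A_2\cdot A_0-\rho|A_2||A_0|\ \ge\ (1+\rho^2)|A_1|^2 .
$$

**Proof.** We may assume $\varphi\ne0$, so that $A_2\ne0$. The hypothesis and the triangle inequality give $A_2\cdot A_0\ge\rho|A_2||A_0|$. Let $u$ be the unit vector bisecting the angle between $A_0$ and $A_2$. Then $(u\cdot A_0)^2\ge\frac{1+\rho}2|A_0|^2$. Since $A_1\perp A_0$, it follows that $(u\cdot A_1)^2\le\frac{1-\rho}2|A_1|^2$.

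The symmetric orthogonal matrix $R=2uu^\top-I$ maps the direction of $A_0$ to that of $A_2$. The symmetric bilinear form $B(y,z)=y\cdot z-\rho\,y\cdot Rz$ satisfies $B(g_i,g_{i'})\ge0$. Therefore

$$
B(A_2,A_0)-B(A_1,A_1)=\tfrac12\sum_{i,i'}w_iw_{i'}(\varphi_i-\varphi_{i'})^2B(g_i,g_{i'})\ge0 .
$$

Here $B(A_2,A_0)=A_2\cdot A_0-\rho|A_2||A_0|$, while

$$
B(A_1,A_1)=(1+\rho)|A_1|^2-2\rho(u\cdot A_1)^2\ge(1+\rho^2)|A_1|^2 .\qquad\square
$$

The next lemma is the key step. The weights in it can have either sign.

**Lemma 3.** *Let Assumption 2 hold in the setting of Lemma 1. For $k\in S$, define $\omega^k_{ij}=w^k_i\,p_j\,g^k_i\cdot(d_k-d_j)$. Then, for all $\varphi\in\mathbb R^{I_k}$ and $\psi\in\mathbb R^{S_0}$,*

$$
Q:=\sum_{i}\sum_{j\in S_0}\omega_{ij}^k(\varphi_i-\psi_j)^2\ \ge\ 0 .
$$

**Proof.** Write $v,\alpha,\rho$ for $v_k,\alpha_k,\rho_k$. Define $A_m$ as in Lemma 2, so that $A_0=v$. Adding one constant to both $\varphi$ and $\psi$ leaves $Q$ unchanged, so we may assume $A_1\cdot v=0$.

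Put $D[\psi]=\sum_jp_j\psi_j(d_k-d_j)$. Then $D[\mathbf 1]=d_k$ and

$$
Q=A_2\cdot d_k-2A_1\cdot D[\psi]+v\cdot D[\psi^2].
$$

We bound the three terms separately.

*The last term.* By Lemma 1(a), $(d_k-d_j)\cdot(d_k-d_l)=1/p_k+\delta_{jl}/p_j$ for $j,l\ne k$. Using the Cauchy–Schwarz inequality and then (5),

$$
|D[\psi]|^2=\sum_{j\ne k}p_j\psi_j^2+\frac1{p_k}\Big(\sum_{j\ne k}p_j\psi_j\Big)^2\le\frac1{p_k}\sum_{j\ne k}p_j\psi_j^2\le2\alpha\,v\cdot D[\psi^2]. \tag{8}
$$

*The first term.* The vector $z=\alpha v-d_k$ lies in $H_{-k}$. Inequality (8) applied to the constant vector $\mathbf 1$ reads $|d_k|^2\le2\alpha\,v\cdot d_k$, that is, $|z|\le\alpha|v|$. Since $A_2\in H_k$, Lemma 2 gives

$$
A_2\cdot d_k=\alpha A_2\cdot v-A_2\cdot z\ge\alpha\big(A_2\cdot v-\rho|A_2||v|\big)\ge\alpha(1+\rho^2)|A_1|^2\ge2\alpha\rho^2|A_1|^2. \tag{9}
$$

*The middle term.* We claim that

$$
|A_1\cdot D[\psi]|\le\rho\,|A_1|\,|D[\psi]| . \tag{10}
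$$

We may assume $A_1\neq0$. Write $D[\psi]=\beta v+z'$ with $z'\in H_{-k}$. The unit vectors $\hat a=A_1/|A_1|$ and $\hat v=v/|v|$ are orthogonal and lie in $H_k$. Thus $(\hat a\cdot z')^2+(\hat v\cdot z')^2\le\rho^2|z'|^2$, and

$$
(\hat a\cdot D[\psi])^2=(\hat a\cdot z')^2\le\rho^2\big(|z'|^2-(\hat v\cdot z')^2\big)\le\rho^2|D[\psi]|^2 .
$$

The last step holds because $z'$ and $D[\psi]$ have the same component orthogonal to $v$. This proves (10).

Combining (8)–(10), we obtain $Q\ge\big(2\alpha\rho|A_1|-|D[\psi]|\big)^2/(2\alpha)\ge0$. □

**Proof of Theorem 2.** By Theorem 1, the set $\Omega=\{x:V(e^x)<1\}$ is open, and $\Phi$ is finite and continuous on it. Fix $x\in\Omega$ and a direction $\varphi\in\mathbb R^n$. Apply Lemma 1 at $w=e^x$, and let $\nu$ be the mean (3) at this point. Assumptions 1 and 2 give $\nu\ge0$.

*Step 1: a family of admissible laws.* For $\ell\in\mathbb R^S$, set $\ell_0=0$, $\lambda_j=e^{\ell_j}$, and

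$$
\Lambda_1=\sum_{j\in S_0}p_j\lambda_j,\qquad\Lambda_2=\sum_{j\in S_0}p_j\lambda_j^2,\qquad\bar d=\sum_{j\in S_0}p_j\lambda_jd_j .
$$

Consider the law with masses and points

$$
p_j(\ell)=\frac{p_j\lambda_j^2}{\Lambda_2},\qquad d_j(\ell)=\frac{\Lambda_1d_j-\bar d}{\lambda_j}=\sum_{l\in S_0}p_l\,e^{\ell_l-\ell_j}(d_j-d_l).
$$

Its mean is $(\Lambda_1\bar d-\Lambda_1\bar d)/\Lambda_2=0$. Its second moment on $E$ is $(\Lambda_1^2I+\bar d\bar d^\top)/\Lambda_2$. Lemma 1(a) gives $|\bar d|^2=\Lambda_2-\Lambda_1^2$, so the law is admissible.

*Step 2: a lower bound with nonnegative curvature.* Evaluate row $k\in S$ at the weights $e^{x+s\varphi}$ and the coefficients $\nu+\Sigma^{1/2}d_k(\ell)$. Its value is

$$
G_k(s,\ell)=\sum_iw_i^k\nu_i^ke^{s\varphi_i^k}+\sum_i\sum_{j\in S_0}\omega_{ij}^k\,e^{s\varphi_i^k+\ell_j-\ell_k},
$$

and $G_k(0,0)=(1-b_k)+b_k=1$.

Let $N=-\partial G/\partial\ell$ at $(0,0)$. By (5), its off-diagonal entries $N_{kj}=-p_j\,v_k\cdot(d_k-d_j)$ are negative, and its row sums $p_0\,v_k\cdot(d_k-d_0)$ are positive. So $N$ is strictly diagonally dominant with a positive diagonal, and the Neumann series shows that $N^{-1}$ exists and has nonnegative entries.

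By the implicit function theorem, there is a smooth curve $\ell(s)$ with $\ell(0)=0$ and $G_k(s,\ell(s))=1$ for all $k\in S$ and small $|s|$. Differentiating twice at $s=0$ gives

$$
(N\ell''(0))_k=\sum_iw_i^k\nu^k_i(\varphi_i^k)^2+\sum_{i,j}\omega_{ij}^k\big(\varphi_i^k+\ell_j'(0)-\ell_k'(0)\big)^2 .
$$

The first sum is nonnegative because $\nu\ge0$. The second is nonnegative by Lemma 3 with $\psi_j=\ell_k'(0)-\ell_j'(0)$. Hence $\ell''(0)\ge0$ componentwise.

Since $\nu^k$ lies in its ellipsoid, $G_k=1$ implies $v_k\cdot d_k(\ell(s))\ge b_k$, with $v_k$ and $b_k$ now evaluated at $e^{x+s\varphi}$. The law of Step 1 therefore satisfies (4) at these weights. By Theorem 1, for small $|s|$,

$$
\Phi(x+s\varphi)\ \ge\ h(s):=\log\sum_{k\in S}\frac{p_k}{p_0}e^{2\ell_k(s)},\qquad h(0)=\Phi(x). \tag{11}
$$

With respect to the probabilities $p_k/V(w)$ on $S$, $h''(0)$ is twice the mean of $\ell''_k(0)$ plus four times the variance of $\ell_k'(0)$. Thus $h''(0)\ge0$.

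*Step 3: convexity on segments contained in $\Omega$.* Let $f(s)$, $0\le s\le1$, be the restriction of $\Phi$ to such a segment, and let $\bar f$ be its chord. Suppose $f>\bar f$ somewhere. For small $\eta>0$, the function $f-\bar f+\eta s^2$ then has an interior maximum. The smooth lower bound (11) built at that point has second derivative at most $-2\eta$ there. This contradicts Step 2.

*Step 4: convexity of $\Omega$.* By its definition, $V$ satisfies $V(0)=0$ and $V(\beta w)\le V(w)$ for $0\le\beta\le1$. Given $x,x'\in\Omega$, let $T$ be the set of $\sigma\ge0$ for which the segment $[x,x']-\sigma\mathbf 1$ lies in $\Omega$. By continuity of $V$, the set $T$ contains all large $\sigma$ and is open in $[0,\infty)$.

For $\sigma\in T$, Step 3 shows that the violation probability on the shifted segment is at most $\max\{V(e^x),V(e^{x'})\}<1$. This bound does not depend on $\sigma$, so $T$ is also closed. Hence $0\in T$ and $\Omega$ is convex. With Step 3, this proves the theorem. □

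The proof also provides cutting planes for $(JRGP_\Sigma)$.

**Proposition 1.** *Given Assumptions 1 and 2, let $w=e^x$ and $V=V(w)<1$. With the data of Lemma 1, (3) and (6), a subgradient of $\Phi$ at $x$ is*

$$
\chi^k_i=\frac{2\theta_kp_k\,w_i^k\,(\nu_i^k+g_i^k\cdot d_k)}{V(1-V)}\quad(k\in S),\qquad\chi^k_i=0\quad(k\notin S).
$$

**Proof.** By (7), the matrix $(\theta_kp_kN_{kj})$ is symmetric and its $k$th row sums to $p_0p_k$. Differentiating $G_k=1$ once gives $(N\ell'(0))_k=\sum_iw_i^k(\nu_i^k+g_i^k\cdot d_k)\varphi^k_i$. Multiplying by $\theta_kp_k$ and summing over $k$, we find $h'(0)=\frac2V\sum_kp_k\ell_k'(0)=\chi\cdot\varphi$. By (11), the directional derivative of the convex function $\Phi$ in every direction $\varphi$ is at least $\chi\cdot\varphi$. □

**Remark 1.** In (2) one can take $\dim E=K$. The semidefinite blocks then have order $K+1$, however many monomials the rows contain.

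## 4 Uncertainty sets with several groups of rows

Cross-covariances may be available for some rows only.

**Assumption 3.** The rows are partitioned into $L$ groups. Group $m$ has an uncertainty set $\mathcal F_m$ satisfying Assumptions 1 and 2, with $\rho_k$ computed within the group. The set $\mathcal F_0$ is as in Assumption 1.

Let $V_m(r)$ be the worst-case violation probability of group $m$, and let $\Phi_m(r)$ be its log-odds. By Theorem 2, $\Phi_m$ is convex.

**Theorem 3.** *Let Assumption 3 hold and let $\epsilon\in(0,1)$.*

*(a) If $\mathcal F$ consists of the products of distributions from $\mathcal F_1,\dots,\mathcal F_L$, then $(JRGP)$ is equivalent to the convex program*

$$
\min_r\ f_0(r)\quad\text{s.t.}\quad\sum_{m=1}^L\log\big(1+e^{\Phi_m(r)}\big)\le-\log(1-\epsilon).
$$

*(b) If $\mathcal F$ consists of all distributions whose group marginals lie in $\mathcal F_1,\dots,\mathcal F_L$, then $(JRGP)$ is equivalent to the convex program*

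$$
\min_{r,y}\ f_0(r)\quad\text{s.t.}\quad\Phi_m(r)+\log\Big(1+\sum_{m'\ne m}e^{y_{m'}}\Big)\le y_m\ \ \forall m,\qquad\sum_{m=1}^Le^{y_m}\le\frac\epsilon{1-\epsilon}.
$$

**Proof.** (a) By independence, the smallest probability of satisfying all rows is $\prod_m(1-V_m)$. Moreover $1-V_m=(1+e^{\Phi_m})^{-1}$, and $u\mapsto\log(1+e^u)$ is convex and increasing.

(b) The worst-case violation probability is $\min\{1,\sum_mV_m\}$, by the known tightness of the union bound (cf. Xie et al., 2022). Indeed, fix the marginals and lay consecutive arcs on a circle of length one, with lengths equal to their violation probabilities. Draw a uniform point on the circle. Sample each group conditionally on violation if the point lies in its arc, and conditionally on no violation otherwise. This coupling attains the bound.

The chance constraint is therefore $\sum_mV_m\le\epsilon$. With $Y=\sum_me^{y_m}$, the stated constraints read $V_m\le e^{y_m}/(1+Y)$ and $Y/(1+Y)\le\epsilon$, so they imply it. Conversely, if $\sum_mV_m\le\epsilon$, take $e^{y_m}=V_m/(1-\sum_{m'}V_{m'})$. □

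**Remark 2.** Suppose each group is a single row. Then $\rho_k=0$, and the one-sided Chebyshev bound gives $\Phi_k=2\log(|v_k|/b_k)$ for $b_k>0$. Part (a) becomes Theorem 2 of Liu et al. (2019) together with their convexity statement. We read their independence assumption as mutual independence, which their product formula requires. Part (b) gives a convex formulation of the dependent model of Liu et al. (2022) for all $\epsilon\in(0,1)$.

## 5 Sharpness of the correlation condition

### 5.1 Necessary conditions

Let $C_\epsilon=\{x\in\mathbb R^n:V(e^x)\le\epsilon\}$. This is the feasible set when $A$ is the identity matrix.

**Theorem 4.** *Let Assumption 1 hold. Let $c_1,c_2$ be two coefficients of a row $k$, and let $c_3$ be a coefficient of a row $l\ne k$. Denote their correlations in $\Sigma$ by $\tau_{12},\tau_{13},\tau_{23}$.*

*(a) If $\tau_{12}<\tau_{13}$, then $C_\epsilon$ is nonconvex for all $\epsilon$ sufficiently close to $1$.*

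*(b) If $\tau_{12}<\tau_{13}\tau_{23}$, then $C_\epsilon$ is nonconvex for every $\epsilon\in(0,1)$.*

**Proof.** It suffices to find weights with

$$
0\le w'\le w,\qquad V(w)<\epsilon<V(w'). \tag{12}
$$

Indeed, by continuity both vectors can then be made strictly positive. The set $C_\epsilon$ is closed and contains a translate of $-\mathbb R^n_+$, since $V(0)=0$. If it were convex, it would satisfy $C_\epsilon-\mathbb R^n_+\subseteq C_\epsilon$ (Rockafellar, 1970, Theorem 8.3), contradicting (12).

We give weights $(w_1,w_2,w_3)$ to the three coefficients and weight zero to all others. Their columns and nominal means are denoted by $g_i$ and $\mu_i$, and we put $\bar\mu_2=\mu_2+\kappa_k|g_2|$ and $\bar\mu_3=\mu_3+\kappa_l|g_3|$.

(a) Suppose $b_k,b_l>0$. By Theorem 1, $V=1$ exactly when (4) has a solution with $p_0=0$. Such a solution has two points $d_k=\beta u$ and $d_l=-u/\beta$, with $\beta=\sqrt{p_l/p_k}$ and $|u|\le1$. One exists exactly when $-(v_k\cdot u)(v_l\cdot u)\ge b_kb_l$ for some $|u|\le1$. The maximum of the left side is $(|v_k||v_l|-v_k\cdot v_l)/2$. Hence

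$$
V<1\iff\Delta:=2b_kb_l-|v_k||v_l|+v_k\cdot v_l>0. \tag{13}
$$

At the weights $(0,\eta,y)$,

$$
\Delta=2(1-\bar\mu_2\eta)(1-\bar\mu_3y)-\eta y|g_2||g_3|(1-\tau_{23}).
$$

For small $\eta>0$, this is affine and strictly decreasing in $y$, and it has a positive root. At the root, $b_l>0$ and $b_l/y=O(\eta)$. Therefore, at the root and for small $\eta$,

$$
\frac{\partial\Delta}{\partial w_1}=y|g_1||g_3|(\tau_{13}-\tau_{12})-2b_l\big(\mu_1+\kappa_k|g_1|\tau_{12}\big)>0 .
$$

Choose a small $\delta>0$, and then $y'$ slightly above the root. The points $w=(\delta,\eta,y')$ and $w'=(0,\eta,y')$ have $b_k,b_l>0$ and $\Delta(w)>0>\Delta(w')$. By (13), (12) holds for all $\epsilon\in(V(w),1)$.

(b) Fix a nonzero $u=(u_1,u_2)\ge0$. Let $R(u)>0$ be the squared norm of the component of $u_1g_1+u_2g_2$ orthogonal to $g_3$. For $\pi\in(0,1)$, put $B=\sqrt{(1-\pi)/\pi}$ and $y_\pi=1/(\bar\mu_3+B|g_3|)$. We claim that, as $\eta\downarrow0$,

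$$
V(\eta u_1,\eta u_2,y_\pi)=\pi+\eta^2R(u)+o(\eta^2), \tag{14}
$$

uniformly for $\pi$ in compact subsets of $(0,1)$.

Write $R=R(u)$. In suitable orthonormal coordinates $(X,Y)$ of $\xi$, row $l$ is violated when $X>B$, and row $k$ is violated when $\eta(\beta X+\sqrt R\,Y)>b_k$. Here $\beta$ is a constant and $b_k=1-O(\eta)$.

For the upper bound, the function $(X+1/B)^2/(B+1/B)^2$ has expectation at most $\pi$. For small $\eta$, it is at least $1$ on the event $\{X>B\}\cup\{|X|>\eta^{-1/2}\}$. Outside this event, a violation requires $\eta\sqrt R\,Y>b_k-|\beta|\sqrt\eta$. By Chebyshev's inequality this has probability at most $\eta^2R\,(1+o(1))$.

For the lower bound, let $J=(b_k+\eta\beta/B)/(\eta\sqrt R)$. Put mass $\pi$ at $(B,0)$, mass $(1-\pi)/(1+(1-\pi)J^2)$ at $(-1/B,J)$, and the rest at $\big(-1/B,-1/((1-\pi)J)\big)$. This law has mean zero and identity covariance. Its first two points lie on the boundaries of rows $l$ and $k$, and the second mass is $\eta^2R\,(1+o(1))$. Theorem 1 now gives (14).

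The derivative of $R$ in $u_1$ at $(0,1)$ is $2|g_1||g_2|(\tau_{12}-\tau_{13}\tau_{23})<0$. Hence $R(\delta,1)<R(0,1)$ for some $\delta>0$. Take $\pi=\epsilon-\eta^2\big(R(\delta,1)+R(0,1)\big)/2$. By (14), the points $w=(\eta\delta,\eta,y_\pi)$ and $w'=(0,\eta,y_\pi)$ satisfy (12) for small $\eta$. □

### 5.2 The shape optimization problem

**Corollary 1.** *Let $0\le\rho<1$ and $|\tau|<1$. Consider the joint chance constraint for (1) under Assumption 1, where $\Sigma$ has the correlation matrix*

$$
\begin{pmatrix}1&\tau&\rho\\ \tau&1&\tau\rho\\ \rho&\tau\rho&1\end{pmatrix}.
$$

*The canonical correlation of the two rows is $\rho$. The feasible set is convex in $\log t$ for every $\epsilon\in(0,1)$ if and only if $\tau\ge\rho$.*

**Proof.** After normalizing the columns, $g_3=\rho g_1+\sqrt{1-\rho^2}\,e$, where $e$ is a unit vector orthogonal to $g_1$ and $g_2$. So the canonical correlation is $\rho$, and Assumption 2 means $\tau\ge\rho$. The exponent matrix of $(t_1t_2,\,t_1t_3,\,t_2t_3)$ is invertible, so the feasible set is convex exactly when $C_\epsilon$ is. Apply Theorems 2 and 4(a). □

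**Remark 3.** The correlations $\tau_{12}=0.2$ and $\tau_{13}=\tau_{23}=0.5$ give a positive definite matrix with positive entries. By Theorem 4(b), the chance constraint for (1) is then nonconvex in $\log t$ at every risk level, including $\epsilon=0.05$. Thus the sign condition that suffices for independent rows does not suffice for correlated ones.

**Remark 4.** The logarithmic variables are essential in Theorem 2. Take two monomial rows with $\mu=0$, $\kappa_1=\kappa_2=0$ and $\Sigma=I$. By (13), $V(w)<1$ exactly when $w_1w_2<2$. For $\epsilon$ close to $1$, the feasible set is therefore nonconvex in $w$, although it is convex in $\log w$.

## Conclusion

Under Assumption 1, the joint chance constrained geometric program is convex at all risk levels when the correlations within each row dominate its canonical correlation with the other rows. This threshold is the best possible in terms of those two quantities, though we do not claim that Assumption 2 is necessary for each individual matrix. The convex constraint is evaluated through the semidefinite program (2), and we have not obtained a finite conic representation of it in the decision variables. We have also left aside support constraints such as $c\ge0$.
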